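\documentclass[11pt]{article}
\usepackage[english]{babel}
\usepackage{fullpage,amssymb,amsmath,amsthm}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title{The Price of Deposits in On-Chain Auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much welfare a single-item auction must lose when bidders arrive one at a time, act once, and can be charged only out of a deposit that costs them up to $c$ per unit. We construct an auction with public deposits and sealed bids in which every perfect Bayesian equilibrium attains at least a fraction $1-\sqrt{2c}$ of first-best welfare, net of deposit costs. This holds for any number of bidders, arbitrarily correlated private values and privately known costs. The contract needs to know only $c$ and positive lower and upper bounds on the values.

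The guarantee is optimal up to $2c$. If the number of bidders and the range of values are unrestricted, no auction that refunds losers and runs no deficit can guarantee more than $1/(1+\sqrt{2c})$, even if the designer knows the distribution and selects the equilibrium. If, in addition, bidders learn nothing about each other's actions, as with encrypted deposits, then no positive fraction can be guaranteed for correlated values.
\end{abstract}

\section{Introduction}
A smart contract can collect only money that it already holds. On-chain auctions therefore ask for deposits, which are costly to lock up and visible to everybody. Schlegel and Mamageishvili~\cite{SM} observed that this turns the second-price auction into a signalling game: an early bidder may lock up far more than he bids in order to keep later bidders away. They close by asking how the design can be improved. They suggest encrypting deposits or making them cheaper, and ask whether another payment rule would do better.

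A small instance of their logic shows that cheaper deposits are not enough. Let a deposit $d$ cost $cd$, where $0<c<1/2$. The first bidder has value $2$ or, with small probability, value $1$. The second has value $3/2$ and wins ties. There is an equilibrium in which the high type deposits $1/c$ and wins unopposed, and the low type stays out. Any smaller deposit is attributed to the low type, whose bid the second bidder then matches. About half of the surplus is spent on the signal, however small $c$ is.

In this paper we solve the design problem, in the worst case over distributions and to leading order in $c$. We keep the timing of~\cite{SM}: values are private, and bidders come one after the other and act once. We allow all auctions in which deposits are voluntary, the winner pays out of his deposit, losers are refunded and the seller runs no deficit. There are three findings.
\begin{enumerate}
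\item An explicit auction with public deposits, the \emph{ladder auction}, attains at least $1-\sqrt{2c}$ of first-best welfare in \emph{every} perfect Bayesian equilibrium. No refinement of beliefs is needed. The number of bidders and the correlation of their values are arbitrary, and each bidder may have a private cost in $[0,c]$. The rules depend only on $c$ and on a positive range that contains the values. The guarantee does not depend on this range.
\item With many bidders and a wide range of values, no auction in the class guarantees more than $1/(1+\sqrt{2c})$, even in its best equilibrium and even if it is tailored to the distribution. The optimal worst-case loss is thus $\sqrt{2c}+O(c)$.
\item Hiding deposits can be much worse than showing them. For every $c>0$ there are distributions, with many bidders and correlated values, on which every auction in the class that keeps bidders uninformed of each other's actions loses almost all welfare.
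\end{enumerate}

The idea of the ladder auction is to separate the right to win from the right to set the price. Only a depositor can win at the close, but anybody can bid, without a deposit, up to the largest deposit made so far. Scaring a rival out of depositing then no longer removes his bid. Depositors who are outbid receive interest, financed by the winner's payment, so a bidder who ought to deposit can safely do so. Interest attracts speculators, and we deal with them by awarding the item to the \emph{smallest} deposit that covers all bids. A speculator cannot displace anybody merely by locking up more money. Finally, a rare spot check gives every bidder a strict reason to bid seriously.

The square root comes from a trade-off. If deposits are restricted to levels a factor $1+\epsilon$ apart, rounding costs about $\epsilon/2$ of the highest value. The deposits made on the way up add to about $1/\epsilon$ times that value. The total loss $\epsilon/2+c/\epsilon$ has minimum $\sqrt{2c}$. The work lies in showing that strategic behavior need add nothing to this loss, and that no payment rule avoids it.

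\subsection{Orders of Magnitude}
In the domain auctions examined in~\cite{SM}, deposits stay locked for ten days after bidding, and over $96\%$ of the domains in the sample attract at most four bidders. For illustration take $c=0.001$, which is ten days of interest at $3.65\%$ a year. The best guarantee that is uniform in the number of bidders then lies between $95.5\%$ and $95.8\%$. For at most four bidders, a ladder with finer rungs guarantees $99.5\%$ (Corollary~\ref{cor:few}).

\subsection{Literature}
The model is due to~\cite{SM}, who study particular equilibria of the second-price auction with two independent bidders. Deterrence through early bids or early entry is analyzed in~\cite{fishman,HS,CK}. Bulow and Klemperer~\cite{BK} compare two given procedures under costly entry and find the sequential one more efficient than the simultaneous one. Our third finding has the same flavor, but covers all auctions in our class. Descending auctions have welfare guarantees under inspection costs~\cite{KWW}, when bidders remain available throughout. Nelson et al.~\cite{nelson} study reimbursement of transaction fees in on-chain clock auctions, with revenue as the objective and no cost of locked capital. In~\cite{FW}, collateral serves to discipline the auctioneer. We know of no earlier tight welfare bound for auctions with costly deposits that holds in all equilibria and for correlated values.

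Technically, the closest work concerns the buyback problem~\cite{BHK,CFMP}, in which an online seller may cancel an accepted bid at a proportional cost (see~\cite{ENNV} for known independent distributions). Ashwinkumar and Kleinberg~\cite{AK} found the optimal competitive ratio for \emph{non-strategic} bids. We take from them the randomly shifted geometric grid, and the increasing sequence with a random end that underlies our upper bound. Our equilibrium guarantee approaches their optimal fraction divided by $1+c$. Payments to displaced bidders, and prices given by acceptance and survival thresholds, come from Constantin, Feldman, Muthukrishnan and P\'al~\cite{CFMP}. They point out that such payments invite speculation. In their model, which has no deposits, the efficiency guarantee for true values that allows for speculation (Theorem~2 of the arXiv version) is below $1/2$ for all parameters.

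The spot check is a variant of the procedure of Becker, DeGroot and Marschak~\cite{BDM}, run with small probability as in virtual implementation~\cite{AM}. Bounding welfare by deviation payoffs plus revenue is standard~\cite{ST}, as is our accounting of information rents~\cite{myerson}.

\section{Model and Results}
One item is for sale to $n$ bidders. The type $\theta_i$ of bidder $i$ determines his value $v_i\in[\underline v,\bar v]$, where $\underline v>0$, and his marginal cost of depositing $c_i\in[0,c]$, where $c>0$. It may also contain further information about the other bidders. Types have an arbitrary joint distribution, which the bidders know. Let $x_i\in\{0,1\}$ indicate whether $i$ gets the item, let $t_i$ be his net payment and $d_i\geq0$ his deposit. His payoff is
$$u_i=v_ix_i-t_i-c_id_i.$$
Welfare and first-best welfare are
$$W=E\Big[\sum_i(v_ix_i-c_id_i)\Big],\qquad \OPT=E\big[\max_iv_i\big].$$

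A \emph{deposit auction} is a game run by a contract, whose randomness is independent of the types, with the following properties.
\begin{itemize}
\item[(D1)] Bidders take turns in the order $1,\dots,n$ and act only in their own turn. In his turn a bidder may exchange messages with the contract. He finishes by choosing $d_i$ from a menu that contains $0$. If the auction ends before his turn, then $d_i=0$.
\item[(D2)] Only the winner is charged, and only out of his deposit: $t_i\leq x_id_i$.
\item[(D3)] There is no deficit: $\sum_it_i\geq0$.
\end{itemize}
The contract may disclose or conceal anything, and it may pay bidders. First-price and second-price auctions with public or encrypted deposits are examples. Deposits and payments are assumed to have finite expectations.

In a \emph{perfect Bayesian equilibrium}, the continuation strategy of every type is optimal after every history given his beliefs, and beliefs follow Bayes' rule on the path of play. Strategies may be mixed, and beliefs off the path are unrestricted. All proofs are in the appendix.

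\subsection{The ladder auction}
The auction has parameters $\eta\in(0,1)$ and $q$. We put $\lambda:=1/(1-\eta)$ and require
\begin{equation}\label{eq:q}
q\geq\lambda(1+c).
\end{equation}
The contract draws $\sigma$ uniformly from $[0,1)$ and publishes it. Let $g_k:=\underline v\,q^{k-3+\sigma}$, and let $m$ be the least integer with $\underline v\,q^{m-3}\geq\bar v$. The \emph{rungs} are $g_1,\dots,g_m$. Note that $g_1<\underline v/q$ and $g_m\geq\bar v$.

Let $D_i$ be the largest deposit made before turn $i$, with $D_1=0$. The \emph{entry level} $A_i$ is the smallest of $g_1,\dots,g_{m+1}$ that exceeds $D_i$. Bidder $i$ sees the earlier deposits but not the earlier bids. His turn has three steps.
\begin{enumerate}
\item \emph{Bid.} He submits a sealed bid $b_i=g_k$, which can be any rung.
\item \emph{Spot check.} With probability $\alpha_i:=\eta/(i(i+1))$ the auction ends, earlier deposits are returned without interest, and his bid is opened. With probability $k/m$ he is then offered the item at the price $\lambda(g_1+\dots+g_k)/k$, which he can accept by depositing that amount. If no offer is made or he declines, the item is unsold.
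\item \emph{Deposit.} If there was no check, he publicly deposits either $d_i=0$ or a rung $d_i\geq A_i$. His \emph{counted bid} is $\hat b_i:=\min\{b_i,\max\{D_i,d_i\}\}$.
\end{enumerate}
After the last turn all bids are opened. If nobody has deposited, the item is unsold and we put $P:=0$. Otherwise the winner is the bidder $\ell$ with the smallest positive deposit that is at least $\max_j\hat b_j$. He pays
$$P:=\max\Big\{A_\ell,\ \max_{j\neq\ell}\hat b_j\Big\}.$$
Every bidder $j$ with $0<d_j<d_\ell$ receives interest $\lambda c\,d_j$. All deposits are returned, less the winner's payment.

For example, let the rungs be $1,2,4,8,16$ and let the pairs $(b_i,d_i)$ be $(2,2)$, $(8,8)$, $(1,16)$ and $(8,0)$. Bidder~2 wins and pays $8$, a price set by bidder~4, who locked up nothing. Bidder~1 earns interest. The large deposit of bidder~3 neither wins nor earns interest.

\begin{proposition}\label{prop:ladder}
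The ladder auction is a deposit auction. For every $n$, every distribution of types and every perfect Bayesian equilibrium,
\begin{equation}\label{eq:main}
W\geq(1-\eta)^2\,\frac{q-1-\lambda c}{(1+c)\,q\ln q}\,\OPT.
\end{equation}
For $c<1/2$ there are $q$ and $\eta$, depending only on $c$, for which this gives
$$W\geq(1-\sqrt{2c})\,\OPT.$$
If there are finitely many types, an equilibrium exists.
\end{proposition}

The proposition does not say that deposits are sincere. A bidder may deposit less than his value to save costs, or much more to collect interest, and his deposit may carry information. The bound holds for whatever mixture of these behaviors an equilibrium involves. With few bidders, finer rungs make the loss linear in $c$.

\begin{corollary}\label{cor:few}
Let $q=\lambda(1+c)$ and let $\eta$ be small enough, depending only on $c$. Then for every $n$, every perfect Bayesian equilibrium of the ladder auction has $W\geq(1-(n+1)c)\,\OPT$.
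\end{corollary}

\subsection{Other payment rules}
The next bound holds for all Bayes--Nash equilibria. The distribution is chosen first, so the auction may depend on it.

\begin{proposition}\label{prop:upper}
For all $c>0$ and $\delta>0$ there are a number of bidders, a range of values and a distribution with finitely many types, all with $c_i=c$, such that every Bayes--Nash equilibrium of every deposit auction has
$$W\leq\Big(\frac1{1+\sqrt{2c}}+\delta\Big)\OPT.$$
\end{proposition}

The constants $1-\sqrt{2c}$ and $1/(1+\sqrt{2c})$ differ by less than $2c$. To leading order, the designer therefore gains nothing in the worst case from knowing the distribution, knowing the costs, selecting the equilibrium or using encryption.

Proposition~\ref{prop:upper} does not follow from the bound for the buyback problem, because nothing in (D1)--(D3) ties deposits to values. A designer who knew the values would give the item away and ask for no deposit. The link has to come from incentives. We show that if high values are rare enough, a bidder with value $v$ who expects to win with probability $p$ contributes essentially at most $vp^2/(p+c)$ to welfare.

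\subsection{Hidden deposits}
Call a deposit auction \emph{blind} if what a bidder observes up to the end of his turn, including his menu, does not depend on the actions of the other bidders. This covers simultaneous depositing and fully private deposits.

\begin{proposition}\label{prop:blind}
For all $c>0$ and $\delta>0$ there are a number of bidders, a range of values and a distribution with finitely many types, all with $c_i=c$, such that every Bayes--Nash equilibrium of every blind deposit auction has $W\leq\delta\,\OPT$. The types can be taken to be independent and identically distributed conditional on a binary state.
\end{proposition}

The state says whether the item is popular. It rarely is, but a bidder who wants the item infers that it probably is, and that a deposit would probably be wasted. Public deposits supply the missing information: on the same distribution the ladder auction attains $1-\sqrt{2c}$. There is no conflict with the favorable simultaneous benchmark in~\cite{SM}, which has two independent bidders.

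\section{Conclusion}
Public deposits allow signalling, but they also tell bidders when their capital is not needed. With suitable rules, the first effect adds nothing to the leading term $\sqrt{2c}$ of the worst-case loss. Without information of the second kind, no guarantee is uniform in the number of bidders.

Several assumptions matter. The ladder auction relies on bids that stay sealed and are then opened automatically. Its spot check gives strict but small incentives, which a fixed transaction fee could outweigh. We do not model shill bids, multiple identities or collusion, and bids without deposits make shilling cheap. The upper bounds do not cover auctions that charge losers or call bidders back to deposit later. It would be interesting to know the optimal guarantee under each of these changes, and for several items.

\begin{thebibliography}{99}
\bibitem{AM} D.~Abreu and H.~Matsushima. Virtual implementation in iteratively undominated strategies: Complete information. \emph{Econometrica}, 60(5):993--1008, 1992.
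\bibitem{AK} Ashwinkumar B.~V. and R.~Kleinberg. Randomized online algorithms for the buyback problem. In \emph{WINE}, 2009. arXiv:0908.0043.
\bibitem{BHK} M.~Babaioff, J.~D. Hartline, and R.~Kleinberg. Selling ad campaigns: Online algorithms with cancellations. In \emph{ACM EC}, 2009.
\bibitem{BDM} G.~M. Becker, M.~H. DeGroot, and J.~Marschak. Measuring utility by a single-response sequential method. \emph{Behavioral Science}, 9(3):226--232, 1964.
\bibitem{BK} J.~Bulow and P.~Klemperer. Why do sellers (usually) prefer auctions? \emph{American Economic Review}, 99(4):1544--1575, 2009.
\bibitem{CK} X.~Che and T.~Klumpp. Entry deterrence in dynamic second-price auctions. \emph{American Economic Journal: Microeconomics}, 8(2):168--201, 2016.
\bibitem{CFMP} F.~Constantin, J.~Feldman, S.~Muthukrishnan, and M.~P\'al. An online mechanism for ad slot reservations with cancellations. In \emph{SODA}, pages 1265--1274, 2009. Earlier version: Online ad slotting with cancellations, arXiv:0805.1213.
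\bibitem{ENNV} F.~Ekbatani, R.~Niazadeh, P.~Nuti, and J.~Vondr\'ak. Prophet inequalities with cancellation costs. arXiv:2404.00527, 2024.
\bibitem{FW} M.~V.~X. Ferreira and S.~M. Weinberg. Credible, truthful, and two-round (optimal) auctions via cryptographic commitments. arXiv:2004.01598, 2020.
\bibitem{fishman} M.~J. Fishman. A theory of preemptive takeover bidding. \emph{RAND Journal of Economics}, 19(1):88--101, 1988.
\bibitem{HS} J.~H\"orner and N.~Sahuguet. Costly signalling in auctions. \emph{Review of Economic Studies}, 74(1):173--206, 2007.
\bibitem{KWW} R.~Kleinberg, B.~Waggoner, and E.~G. Weyl. Descending price optimally coordinates search. arXiv:1603.07682, 2016.
\bibitem{KW} D.~M. Kreps and R.~Wilson. Sequential equilibria. \emph{Econometrica}, 50(4):863--894, 1982.
\bibitem{myerson} R.~B. Myerson. Optimal auction design. \emph{Mathematics of Operations Research}, 6(1):58--73, 1981.
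\bibitem{nelson} M.~Nelson, J.~Stanick, E.~Lock, and F.~Marmolejo-Coss\'io. Reimbursement as a revenue instrument in costly clock auctions. arXiv:2611.28447, 2026.
\bibitem{SM} J.~C. Schlegel and A.~Mamageishvili. On-chain auctions with deposits. arXiv:2103.16681, 2021.
\bibitem{ST} V.~Syrgkanis and \'E.~Tardos. Composable and efficient mechanisms. In \emph{STOC}, 2013.
\end{thebibliography}

\appendix
\section{Proofs}

\subsection*{The ladder auction}
Since $\sum_{i\leq n}\alpha_i<\eta$, the probability that no spot check occurs from any given point on is strictly greater than $1-\eta=1/\lambda$. Let $L_i:=\max_{j>i}\hat b_j$, with $L_n:=0$, and let
$$\beta:=\lambda c\,\min\Big\{\frac1{q-1},\,n-1\Big\}.$$
By~\eqref{eq:q}, $\beta<1$.

\begin{lemma}\label{lem:rules}
Suppose that no check occurs. A bidder with $d_i=0$ gets and pays nothing. For a bidder with $d_i>0$:
\begin{itemize}
\item[(a)] if $L_i>d_i$, he loses and receives $\lambda c\,d_i$;
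\item[(b)] if $L_i\leq d_i$ and $\max\{b_i,L_i\}\geq A_i$, he wins and pays $\max\{A_i,L_i\}\leq d_i$;
\item[(c)] otherwise he gets and pays nothing.
\end{itemize}
Moreover, $\sum_it_i\geq(1-\beta)P$.
\end{lemma}
\begin{proof}
The first claim is immediate. No counted bid exceeds the largest deposit, so there is a winner whenever somebody deposits. Positive deposits increase strictly over time. If $L_i>d_i$, the winning deposit exceeds $d_i$, which gives (a).

Let $L_i\leq d_i$. Earlier counted bids are at most $D_i<A_i\leq d_i$, and $\hat b_i=\min\{b_i,d_i\}$. So $d_i$ covers all counted bids, and $i$ wins unless an earlier positive deposit also covers them. That happens exactly when $\max\{b_i,L_i\}<A_i$. (If $D_i=0$, there is no such deposit and $b_i\geq g_1=A_i$.) In that case $d_i$ exceeds the winning deposit and earns no interest. This gives (b) and (c).

The deposits that earn interest are at most $n-1$ distinct rungs below $A_\ell\leq P$. Their sum is at most $(n-1)P$, and also at most $P\sum_{k\geq1}q^{-k}=P/(q-1)$.
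\end{proof}

Define the \emph{rounded value} $w_i$ as the largest rung with
\begin{equation}\label{eq:w}
\lambda(1+c_i)\,w_i\leq v_i.
\end{equation}
It exists because $g_1<v_i/(\lambda(1+c_i))<g_m$. Given $\sigma$, call a type \emph{generic} if~\eqref{eq:w} is strict. As $\sigma$ is uniform and independent of the types, all bidders are generic with probability one.

\begin{lemma}\label{lem:bids}
In every perfect Bayesian equilibrium, after every history of earlier turns, a generic type of bidder $i$ behaves as follows with probability one:
\begin{itemize}
\item[(i)] $b_i\geq w_i$;
\item[(ii)] if $v_i<A_i$, then $b_i=w_i$;
\item[(iii)] if $w_i\geq A_i$ and he is not checked, then $d_i>0$.
\end{itemize}
In particular, if he is not checked, $\hat b_i\geq\min\{w_i,A_i\}$.
\end{lemma}
\begin{proof}
Fix his beliefs at the start of the turn. A plan to bid $b$, answer any offer optimally, and deposit $d$ if not checked yields $\alpha_iT(b)+(1-\alpha_i)C(b,d)$. Here $C$ is his expected payoff if he is not checked, and
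$$T(g_k)=\frac1m\Big(\sum_{j=1}^k\big(v_i-\lambda(1+c_i)g_j\big)\Big)^+.$$
The summands are positive for $g_j\leq w_i$ and negative afterwards. Hence $w_i$ is the unique maximizer of $T$.

Later bidders do not see $b$, and checks do not depend on it. So for fixed $d$, the joint distribution of later bids and checks does not depend on $b$. By Lemma~\ref{lem:rules}, $C(b,d)$ depends on $b$ only through whether $b\geq A_i$. Moving from $b<A_i$ to $b\geq A_i$ changes it by a probability times $v_i-A_i$.

If $b<w_i$, raise the bid to $w_i$ and keep $d$. This strictly increases $T$. It affects $C$ only if $A_i\leq w_i$, and then it weakly increases $C$. This proves (i). If $v_i<A_i$ and $b>w_i$, lowering the bid to $w_i$ strictly increases $T$ and weakly increases $C$. This proves (ii).

For (iii), let $b\geq w_i\geq A_i$ and consider $d=A_i$. If there is no later check, he either receives $\lambda cA_i$, or wins at price $A_i$ and gains $v_i-A_i$. By~\eqref{eq:w}, both amounts are positive and at least $\lambda c_iA_i$. The probability of no later check exceeds $1/\lambda$, and the deposit costs $c_iA_i$. Thus $C(b,A_i)>0=C(b,0)$.

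Finally, if $w_i<A_i$, then $w_i\leq D_i$ and (i) gives $\hat b_i\geq w_i$. If $w_i\geq A_i$, then (i) and (iii) give $\hat b_i\geq A_i$.
\end{proof}

Fix an equilibrium. We generate its outcome in two stages. First we draw $\sigma$, the types and the bidders' randomization, and let all $n$ turns be played as if no check occurred. Then we draw the checks independently and stop at the first one. From now on $A_i$, $\hat b_i$ and $P$ refer to the first stage. Let $R_i:=\max_{j>i}w_j$, with $R_n:=0$, and
$$\Gamma_i:=\big(w_i-\max\{A_i,R_i\}\big)^+.$$

\begin{lemma}\label{lem:dev}
$E[u_i]\geq(1-\eta)E[\Gamma_i]$.
\end{lemma}
\begin{proof}
Let $i$ deviate as follows. He bids $w_i$, declines any offer, and deposits $w_i$ if $w_i\geq A_i$ and nothing otherwise. This does not change $A_i$ or $\Gamma_i$. If $w_i<A_i$, his payoff is $0=\Gamma_i$. So let $w_i\geq A_i$. We claim that, if no check occurs, his payoff before deposit costs is almost surely at least
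\begin{equation}\label{eq:gross}
\lambda c_iw_i+\Gamma_i.
\end{equation}

By Lemma~\ref{lem:rules}, he either receives $\lambda cw_i$ or wins at a price $p\leq w_i$. In the second case he gains $v_i-p\geq\lambda c_iw_i+(w_i-p)$, by~\eqref{eq:w}. This proves the claim if $\Gamma_i=0$.

If $\Gamma_i>0$, every later bidder $j$ has $w_j<w_i$. By the definition of $w_j$ and by~\eqref{eq:q},
$$v_j<\lambda(1+c_j)w_i\leq qw_i.$$
After the deviation, the entry level of $j$ is at least $qw_i$. Lemma~\ref{lem:bids}(ii) holds off the path as well, so $j$ bids $w_j$, whatever he believes and whatever he deposits. All later counted bids are therefore at most $R_i<w_i$. Bidder $i$ wins at a price $p\leq\max\{A_i,R_i\}$, and the claim follows.

The deposit costs at most $c_iw_i$, and in case of a check he gets and pays nothing. Averaging over the checks and using~\eqref{eq:gross}, the deviation yields at least
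$$(1-\eta)(\lambda c_iw_i+\Gamma_i)-c_iw_i=(1-\eta)\Gamma_i.$$
In expectation, his equilibrium strategy does at least as well.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ladder}]
Property (D1) holds by construction. Properties (D2) and (D3) are clear in case of a check, and follow from Lemma~\ref{lem:rules} otherwise.

Almost surely $P\geq\min\{w_i,A_i\}$ for every $i$. Indeed, bidder~1 deposits by Lemma~\ref{lem:bids}(iii), so there is a winner $\ell$. We have $P\geq A_\ell$, and $P\geq\hat b_i\geq\min\{w_i,A_i\}$ for $i\neq\ell$. It follows that
$$\Gamma_i\geq\big(w_i-\max\{P,R_i\}\big)^+,$$
because either $P\geq A_i$, or $P\geq w_i$ and the right side is zero. The right side equals $\max\{P,w_i,\dots,w_n\}-\max\{P,w_{i+1},\dots,w_n\}$. With $w^*:=\max_iw_i$, summing gives
$$\sum_i\Gamma_i\geq(w^*-P)^+.$$
Welfare is the sum of the bidders' payoffs and net revenue. By Lemmas~\ref{lem:rules} and~\ref{lem:dev},
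\begin{equation}\label{eq:acc}
W\geq(1-\eta)\,E\big[(w^*-P)^++(1-\beta)P\big]\geq(1-\eta)(1-\beta)\,E[w^*].
\end{equation}

Given the types, $\log_q\big(v_i/(\lambda(1+c_i)w_i)\big)$ is uniform on $[0,1)$, and $\int_0^1q^{-s}ds=(q-1)/(q\ln q)$. Applying this to a bidder with the highest value and inserting the result in~\eqref{eq:acc}, we obtain
\begin{equation}\label{eq:general}
W\geq(1-\eta)^2\,\frac{1-\beta}{1+c}\cdot\frac{q-1}{q\ln q}\,\OPT.
\end{equation}
Since $\beta\leq\lambda c/(q-1)$, this implies~\eqref{eq:main}.

Now let $c<1/2$, $\gamma:=c/(1+c)$, $z:=\sqrt{2\gamma}$ and $q:=e^z$. As $\eta\to0$, the factor in~\eqref{eq:main} tends to
$$\frac{q-1-c}{(1+c)q\ln q}=\frac{1-e^{-z}-\gamma}{z}\geq1-\frac z2-\frac\gamma z=1-\sqrt{2\gamma}>1-\sqrt{2c}>0.$$
In particular $q>1+c$. So for small $\eta$, condition~\eqref{eq:q} holds and the factor exceeds $1-\sqrt{2c}$.

With finitely many types, the game that follows each $\sigma$ is finite and has perfect recall. It thus has a sequential equilibrium~\cite{KW}, which is a perfect Bayesian equilibrium. If rungs are labelled by their indices, the game tree does not depend on $\sigma$ and payoffs are continuous in $\sigma$. The correspondence from $\sigma$ to equilibrium strategies and beliefs therefore has a closed graph and non-empty compact values. It admits a measurable selection, which is an equilibrium of the whole game.
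\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:few}]
By~\eqref{eq:general}, $W\geq0$, so only the finitely many $n$ with $(n+1)c<1$ matter. Use $\beta\leq\lambda c(n-1)$ and $(q-1)/(q\ln q)\geq1-\frac12\ln q$. As $\eta\to0$ with $q=\lambda(1+c)$, the limit of the factor in~\eqref{eq:general} is at least
$$\big(1-(n-1)c\big)(1-c)(1-c/2)\geq1-(n+\tfrac12)c>1-(n+1)c.$$
So the claim holds for small $\eta$.
\end{proof}

\subsection*{Upper bounds}
Both bounds use distributions of the following form. Let $(Y_1,\dots,Y_n)$ be a positive random vector with finite support, and let $Y^*:=\max_iY_i$. Fix an integer $K\geq2$. Let $Z_1,\dots,Z_n$ be independent of each other and of $Y$, with
$$Pr[Z_i=k/K]=f_k,\qquad f_k\text{ proportional to }K^{-k},\qquad k=1,\dots,K.$$
Bidder $i$ has type $\theta_i=(Y_i,Z_i)$, value $v_i=Y_iZ_i$ and cost $c$. Define
$$\varphi(p):=\frac{p^2}{p+c}=p-c+\frac{c^2}{p+c}.$$
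On $[0,1]$ this function is increasing and convex, and $\varphi(p)\leq\min\{p,\,p^2/c\}$.

\begin{lemma}\label{lem:screen}
Consider a Bayes--Nash equilibrium of a deposit auction under such a distribution. For each $i$, let $\mathcal F_i$ be a $\sigma$-field for which $\theta_i$ and $d_i$ are measurable, and let $p_i:=Pr[x_i=1\mid\mathcal F_i]$. Then
$$W\leq\sum_iE[Y_i\varphi(p_i)]+\frac3K\,E[Y^*].$$
\end{lemma}
\begin{proof}
By Jensen's inequality, enlarging $\mathcal F_i$ can only increase the right side. So assume that $\mathcal F_i$ is generated by $(\theta_i,d_i)$. Let $\bar u_i:=E[u_i\mid\mathcal F_i]$. Then $\bar u_i\geq0$ almost surely. Otherwise $i$ could follow his strategy but deposit $0$ whenever his type and intended deposit have $\bar u_i<0$. By (D2) his payoff in these cases would be non-negative, so he would gain.

We first bound information rents. Let $U_i(y,k)\geq0$ and $X_i(y,k)$ be the expected payoff and winning probability of type $(y,k/K)$. Types with the same $y$ have the same beliefs and can imitate each other. Hence $U_i(y,k)\leq U_i(y,k-1)+\frac yKX_i(y,k)$ for $k\geq2$. Since $f_k=f_{k-1}/K$,
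$$\sum_{k\geq2}f_kU_i(y,k)\leq\frac1K\sum_{k\geq1}f_k\big(U_i(y,k)+yX_i(y,k)\big).$$
Average over $y$ and sum over $i$. By (D3), $\sum_iE[u_i]\leq W\leq E[Y^*]$. Also $\sum_iY_ix_i\leq Y^*$. Therefore
\begin{equation}\label{eq:rent}
\sum_iE\big[\bar u_i\,\mathbf 1\{Z_i>1/K\}\big]\leq\frac2K\,E[Y^*].
\end{equation}

Now let $s_i:=v_ip_i-cd_i$, so that $W=\sum_iE[s_i]$. By (D2),
$$s_i=\bar u_i+E[t_i\mid\mathcal F_i]\leq\bar u_i+p_id_i.$$
Multiply the definition of $s_i$ by $p_i$, multiply this inequality by $c$, and add. The deposit cancels, leaving $(p_i+c)s_i\leq v_ip_i^2+c\bar u_i$. Hence
$$s_i\leq Y_i\varphi(p_i)+\bar u_i.$$
We use this bound when $Z_i>1/K$. When $Z_i=1/K$ we use $s_i\leq Y_ip_i/K$, and these terms have total expectation at most $E[Y^*]/K$. Together with~\eqref{eq:rent}, this proves the lemma.
\end{proof}

In the remaining proofs, $\omega$ consists of $Z_1,\dots,Z_n$ and all randomness used by the contract and the bidders, drawn in advance. It is independent of $Y$, and $(\omega,Y)$ determines the play.

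\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Let $\rho:=1/(1+\sqrt{2c})$. For $0<p<1$,
$$\frac{-\ln(1-p)}{\varphi(p)}\geq\Big(1+\frac p2\Big)\Big(1+\frac cp\Big)\geq1+\frac p2+\frac cp\geq1+\sqrt{2c}.$$
Thus
\begin{equation}\label{eq:log}
\varphi(p)\leq\rho\ln\frac1{1-p}\qquad\text{for }0\leq p<1.
\end{equation}

The bidders come in $J$ consecutive groups of size $N$. Let $k(i)$ be the group of bidder $i$. Fix $h>0$ and put $y_k:=e^{(k-1)h}$. Draw $\tau\in\{1,\dots,J\}$ with $Pr[\tau\geq k]=1/y_k$. Bidder $i$ is \emph{active} if $k(i)\leq\tau$. Set $Y_i:=y_{k(i)}$ if he is active and $Y_i:=1$ otherwise. Then
$$E[Y^*]=E[y_\tau]=1+(J-1)(1-e^{-h}),\qquad \OPT\geq\big(1-(1-f_K)^N\big)E[Y^*].$$

Let $\mathcal F_i$ be generated by $\omega$ and $\min\{\tau,k(i)\}$. These determine the types of bidders $1,\dots,i$, and hence $d_i$ by (D1). So Lemma~\ref{lem:screen} applies. An inactive bidder has $Y_i\varphi(p_i)\leq p_i$, and these terms have total expectation at most $1$. Put
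$$a_i:=Pr[x_i=1\text{ and }\tau\geq k(i)\mid\omega].$$
Given $\omega$, bidder $i$ is active with probability $1/y_{k(i)}$, and then $p_i=y_{k(i)}a_i$. Consequently
\begin{equation}\label{eq:active}
\sum_iE[Y_i\varphi(p_i)]\leq1+E\Big[\sum_i\varphi\big(y_{k(i)}a_i\big)\Big].
\end{equation}

Fix $\omega$ and let $S_i:=\sum_{j\geq i}a_j$. The events in this sum are disjoint and each implies $\tau\geq k(i)$. Hence $S_i\leq1/y_{k(i)}$. Let $r$ be the last index with $S_r\geq1/y_J$, or $r=0$ if there is none. We split the last sum in~\eqref{eq:active} into three parts.
\begin{itemize}
\item For $i<r$ we have $y_{k(i)}a_i\leq a_i/S_i=1-S_{i+1}/S_i$. By~\eqref{eq:log} the $i$-th term is at most $\rho\ln(S_i/S_{i+1})$. These terms sum to at most $\rho\ln y_J=\rho(J-1)h$.
\item The term $i=r$ is at most $1$.
\item The terms with $i>r$ sum to at most $y_JS_{r+1}<1$.
\end{itemize}
Lemma~\ref{lem:screen} now gives
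$$\frac W{\OPT}\leq\frac1{1-(1-f_K)^N}\left(\frac{\rho(J-1)h+3}{1+(J-1)(1-e^{-h})}+\frac3K\right).$$
Choose $h$ small, then $J$ and $K$ large, and finally $N$ large. The right side is then at most $\rho+\delta$. None of these choices depends on the auction or the equilibrium.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:blind}]
Fix $\epsilon\in(0,1)$ with $\mu:=c\epsilon^3<1$. With probability $\epsilon$ the item is popular and $Y_i=1$ for all $i$. Otherwise the $Y_i$ are independent, equal to $1$ with probability $\mu$ and to $\epsilon$ with probability $1-\mu$. Then $Y^*\leq1$ and $\OPT\geq1-(1-\mu f_K)^n$.

In a blind auction, $d_i$ is determined by $\omega$ and $Y_i$. So Lemma~\ref{lem:screen} applies with $\mathcal F_i$ generated by these two. The terms with $Y_i=\epsilon$ have total expectation at most $\epsilon$. For the others, fix $\omega$ and put
$$\nu:=Pr[Y_i=1]\geq\epsilon,\qquad \pi_i:=Pr[x_i=1\mid\omega,\,Y_i=1].$$
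We have to bound $\sum_i\nu\varphi(\pi_i)$. There is one item, so $\sum_i\nu\pi_i\leq1$. The set $H:=\{i:\pi_i>c\epsilon\}$ therefore has at most $1/(c\epsilon^2)$ members. It depends only on $\omega$, which is independent of $Y$. Hence
$$\sum_{i\in H}\nu\varphi(\pi_i)\leq\sum_{i\in H}\nu\pi_i\leq Pr[Y_i=1\text{ for some }i\in H\mid\omega]\leq\epsilon+|H|\mu\leq2\epsilon.$$
For $i\notin H$ we have $\varphi(\pi_i)\leq\pi_i^2/c\leq\epsilon\pi_i$, so these terms sum to at most $\epsilon$. Altogether $W\leq4\epsilon+3/K$, for every $n$. Choose $\epsilon$ and $K$ so that this is at most $\delta/2$, and then $n$ so that $\OPT\geq1/2$.
\end{proof}

\end{document}
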